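# Horizon-Free Learning of Stochastic Shortest Paths from Noisy Observations: A Zero–One Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully observed Stochastic Shortest Path (SSP) problems, regret need only grow logarithmically with the time $T_\star$ that the optimal policy takes to reach the goal. We determine exactly which sensors preserve this property when part of the state is seen through noise. Call a sensor *anchored* if every hidden value has a reading that no other value can produce. For anchored sensors, even unknown ones, a posterior sampling algorithm has Bayesian regret $\tilde{\mathcal O}(B_\star\sqrt K)$, up to factors polynomial in the size of the model. Here $B_\star$ bounds the optimal expected cost and $K$ is the number of episodes. For every other sensor, every algorithm has regret at least $B_\star T_\star^{-o(1)}(\sqrt{KT_\star}+T_\star)$ on some problem with two actions and $\mathcal O(\log^2T_\star)$ states. The same algorithm matches this rate whenever the sensor has full column rank, and without full rank no polynomial bound exists. Thus a sensor that drops 99% of its readings permits horizon-free learning, while one that flips 1% of them does not.

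## 1 Introduction

In the SSP model, an agent pays costs until it reaches a goal and then starts again. Steps can be cheap, so the optimal travel time $T_\star$ may be far larger than the optimal cost $B_\star$. A central finding of the SSP literature is that regret is governed by cost rather than time. A bound that depends only logarithmically on $T_\star$ is called *horizon-free*.

Jafarnia-Jahromi et al. (2021) brought posterior sampling to this model. Their epochs and their analysis are designed to keep the smallest cost $c_{\min}$, and with it the travel time, out of the leading regret term. Like other horizon-free analyses, theirs requires the agent to see its state exactly. In navigation, a main motivation for the model, the agent has only a sensor. We ask which sensors are good enough.

The answer depends on the zero pattern and the rank of the sensor. Up to polynomial factors in the model size, logarithms, and a factor $T_\star^{o(1)}$ in the second row, the optimal regret is as follows.

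| Sensor | Regret | Steps to first reach the goal (unit costs) |
|---|---|---|
| Anchored | $B_\star\sqrt K$ | $T_\star$ |
| Full rank, not anchored | $B_\star(\sqrt{KT_\star}+T_\star)$ | $T_\star^2$ |
| Rank deficient | not polynomial | not polynomial |

No fixed sensor lies between the first two rows. The third row is the classical combination lock (Krishnamurthy et al., 2016). The first two rows rest on two results:

- **An upper bound for posterior sampling.** Apart from logarithms, the horizon appears only through $\eta T_\star$, where $\eta$ measures the sensor's false alarms. Anchored sensors have $\eta=0$.
- **A converse for each individual sensor.** One hidden value without an anchor forces the full penalty, however accurate the sensor is and even with two actions.

### Related Work

**Posterior Sampling.** The method is due to Thompson (1933), and Osband et al. (2013) bounded its Bayesian regret in MDPs. Goo and Hong (2026) prove minimax optimality for finite-horizon MDPs under arbitrary priors. Xu et al. (2026) obtain the minimax SSP rate with an optimistic variant. These results assume full observation.

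**Online Learning in SSP.** Rosenberg et al. (2020) proved the lower bound $\Omega(B_\star\sqrt{SAK})$, which Cohen et al. (2021) and Tarbouriech et al. (2021) matched. The latter also give horizon-free bounds. With zero costs, such bounds require some knowledge of $T_\star$ (L. Chen et al., 2023). In our setting the prior supplies it.

**Learning in POMDPs.** Full-rank sensors make finite-horizon POMDPs learnable (Jin et al., 2020; Liu et al., 2022; F. Chen et al., 2023a), including by posterior sampling (Tang et al., 2023). All of these bounds are polynomial in the horizon $H$. The single-step lower bound of F. Chen et al. (2023b) contains a factor of $H$, but it allows time-dependent models and requires the sensor to weaken as $H$ grows. We fix the sensor and use time-independent dynamics. Average-reward POMDPs are studied by Jafarnia-Jahromi et al. (2022) and Russo et al. (2025). The anchor condition comes from nonnegative matrix factorization and topic modeling (Donoho and Stodden, 2003; Arora et al., 2012).

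**Comparison with Jafarnia-Jahromi et al. (2021).** We retain their insight that a sample must sometimes be replaced in the middle of an episode. Their replacement rule and their Bernstein analysis use state-action counts, which are unavailable here. We instead truncate each sampled policy, in the spirit of Cohen et al. (2021).

Our analysis borrows observable operators from the POMDP papers above, the Hellinger argument of Zhang (2006), determinant doubling from Abbasi-Yadkori et al. (2011), and regression weights from Zhou and Gu (2022). The main new steps are a variance bound for hidden states (Lemma 3) and the construction behind Theorem 2.

## 2 Preliminaries

There are $S$ states, $A$ actions and $O$ observations, with $S,A,O\ge2$. A model $\theta=(P,Z,q_1)$ consists of column-stochastic transition matrices $P_a\in\mathbb R^{S\times S}$, a column-stochastic observation matrix $Z\in\mathbb R^{O\times S}$, and an initial distribution $q_1$.

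At time $t$ the agent observes $o_t\sim Z(\cdot|s_t)$, chooses $a_t$, and pays a known cost $c(o_t,a_t)\in[0,1]$. Then $s_{t+1}\sim P_{a_t}(\cdot|s_t)$. The goal state $g$ always emits a symbol, also written $g$, that no other state emits. The step at the goal costs nothing and ends the episode, and $P_a(\cdot|g)=q_1$. Taking $Z=I$ gives the usual SSP model.

The true model $\theta_*$ is drawn from a prior $\mu_1$, so both the dynamics and the sensor may be unknown. Let $V(\theta)$ be the least expected cost of an episode among history-dependent policies that reach the goal almost surely.

**Assumption 1.** Each model $\theta$ allowed by the prior has a deterministic optimal policy $\pi_\theta$ and numbers $B_\theta\in[1,B_\star]$ and $T_\theta\in[1,T_\star]$, all measurable in $\theta$, with the following property. After any sequence of observation-action pairs that is possible under $\theta$, following $\pi_\theta$ completes the episode at expected further cost at most $B_\theta$ and in at most $T_\theta$ expected further steps.

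If $T_K$ is the time at which episode $K$ ends, the Bayesian regret is
$$R_K=\mathbb E\Big[\sum_{t=1}^{T_K}c(o_t,a_t)-KV(\theta_*)\Big].$$
We set $R_K=\infty$ if $\mathbb P(T_K=\infty)>0$.

For a matrix $N$, let $\|N\|$ be the largest $\ell_1$ norm of a column. Write $N=N^+-N^-$ and $|N|=N^++N^-$ entrywise.

**Assumption 2.** There are $\alpha\in(0,1]$ and $\eta\in[0,1]$ such that each $Z$ allowed by the prior has a left inverse $N$ with $\|N\|\le1/\alpha$ and $\|N^-\|\le\eta/\alpha$.

An *anchor* of a state is an observation that this state can emit and no other state can. Three examples explain the assumption.

- Suppose each state $s$ emits one of its anchors with probability $\alpha_s\ge\alpha$. Then $N(s,o)=\mathbf 1\{o\text{ is an anchor of }s\}/\alpha_s$ gives $\eta=0$. The other observations may be arbitrarily noisy.
- A binary sensor that flips its input with probability $\eta<1/2$ satisfies the assumption with this $\eta$ and $\alpha=1-2\eta$.
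- Every matrix of full column rank satisfies it with $\eta=1$ and some $\alpha$.

To study one sensor across environments of all sizes, fix a column-stochastic matrix $W$ from a finite set $\mathcal X$ of hidden values to a finite set of readings. In a *$W$-model*, the non-goal states are pairs $(u,x)\in\mathcal U\times\mathcal X$ for some finite $\mathcal U$, and the agent sees $(u,r)$ with $r\sim W(\cdot|x)$. The dynamics are arbitrary. We call $W$ *anchored* if every $x\in\mathcal X$ has an anchor.

## 3 A Posterior Sampling Algorithm for Partially Observed SSP Models

Let $D_o=\operatorname{diag}Z(o|\cdot)$. Under $\theta$, let $q_t^\theta$ and $\rho_t^\theta=Zq_t^\theta$ be the laws of $s_t$ and $o_t$ given the earlier observations and actions. The filter and the posterior satisfy
$$\rho_t^\theta(o_t)\,q_{t+1}^\theta=P_{a_t}D_{o_t}q_t^\theta,\qquad \mu_{t+1}(d\theta)\propto\rho_t^\theta(o_t)\,\mu_t(d\theta).\tag{1}$$
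If $\rho_t^\theta(o_t)=0$, we take $q^\theta_{t+1}$ to be uniform, and (1) still holds.

The algorithm follows a sampled policy until it reaches the goal or spends much more than the sample predicts.

> **Algorithm 1.** Input: $\mu_1$. Set $t\gets1$. For epochs $\ell=1,2,\dots$:
>
> 1. Set $t_\ell\gets t$ and $\mathrm{spent}\gets0$. Draw $\theta_\ell\sim\mu_t$.
> 2. Observe $o_t$, and choose $a_t$ by applying $\pi_{\theta_\ell}$ to the history of the current episode.
> 3. Add $c(o_t,a_t)/B_{\theta_\ell}+1/T_{\theta_\ell}$ to $\mathrm{spent}$. Update the posterior and increase $t$.
> 4. End the epoch if the last observation was $g$ or if $\mathrm{spent}\ge6\lceil\log_2(\ell+1)\rceil$. Otherwise return to step 2.

**Remark 1.** The algorithm needs a posterior sampler and a planner that returns $(\pi_\theta,B_\theta,T_\theta)$. It does not use $K$, $\alpha$, $\eta$ or the identity of the anchors. We make no claim about running time.

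### Main Results

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Put $d=S^2A+SO+S$ and*
$$\Gamma=\alpha^{-5}\,d\,SAO^2\,\big(1+\eta\,O^4T_\star\big).$$
*For every $K\ge1$, Algorithm 1 satisfies*
$$R_K=\tilde{\mathcal O}\big(B_\star\sqrt{\Gamma K}+B_\star\Gamma\big),$$
*where $\tilde{\mathcal O}$ hides absolute constants and powers of $\log(KT_\star SAO/\alpha)$. Moreover, for any class of models satisfying the two assumptions, some algorithm has expected regret of this order on every model in the class.*

The bound is horizon-free for anchored sensors, and it stays so as long as $\eta\le1/T_\star$. The next theorem shows that no fixed sensor without anchors allows this.

**Theorem 2.** *Fix a sensor $W$ that is not anchored. For all sufficiently large $T$, all $B\in[1,T]$ and all $K\ge1$, there is a prior on $W$-models under which every algorithm has*
$$R_K\ge B\,T^{-o(1)}\big(\sqrt{KT}+T\big).$$
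*These models have two actions, $\mathcal O(\log^2T)$ states and cost $B/T$ at every non-goal step. They satisfy Assumption 1 with $B_\star=B$ and $T_\star=T$. The $o(1)$ term tends to zero as $T\to\infty$, uniformly in $B$ and $K$.*

Since $K$ is arbitrary, the horizon cannot be moved into a lower-order term. In these models $B\sqrt{KT}=B^{3/2}\sqrt{K/c_{\min}}$. So the dependence on $c_{\min}$ that Jafarnia-Jahromi et al. (2021) remove under full observation becomes unavoidable.

Define the *horizon exponent* $\gamma(W)$ as the infimum of those $\gamma\ge0$ for which there is a polynomial $\mathsf p$ with the following property. For every $K$, every cost function and every prior on $W$-models satisfying Assumption 1, some algorithm has
$$R_K\le\mathsf p\big(S,A,\log(KT_\star)\big)\,B_\star\Big(\sqrt{KT_\star^\gamma}+T_\star^\gamma\Big).$$

**Theorem 3 (zero–one law).** *For every sensor $W$,*
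$$\gamma(W)=\begin{cases}0&\text{if $W$ is anchored,}\\1&\text{if $W$ has full column rank and is not anchored,}\\\infty&\text{otherwise.}\end{cases}$$
*Algorithm 1 attains both finite exponents. The values are unchanged if we restrict to two actions or replace Bayesian regret by worst-case expected regret.*

## 4 Theoretical Analysis

This section develops the lemmas behind Theorem 1. All proofs are in the Appendix, and $C$ denotes an absolute constant that may change between occurrences.

The lemmas use neither the goal nor the costs. Fix $M,H\ge1$ and any prior on triples $(P,Z,q_1)$ satisfying Assumption 2. Consider $M$ epochs, each lasting between $1$ and $H$ steps whatever is observed. Each epoch begins with a posterior sample, drawn before its first observation. Actions and epoch endings are determined by the observations and samples so far. Put
$$\iota=\log(2MH/\alpha),\qquad\beta=d\log(MH+1)+2\log M,\qquad\omega=\eta O^2.$$

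Let $\mathcal G_t$ be generated by $\theta_*$ and everything the agent has seen or drawn before $o_t$, and write $\mathbb E_t=\mathbb E[\cdot|\mathcal G_t]$. Let $a_t(o)$ be the action taken if $o_t=o$. Likewise, $f_{t+1}[o]$ is the value of a quantity $f_{t+1}$ if $o_t=o$. A star refers to $\theta_*$.

Let $\Delta_\ell$ be the total variation distance between the laws that $\theta_\ell$ and $\theta_*$ assign to the observations of epoch $\ell$, given $\mathcal G_{t_\ell}$. We aim to bound $\sum_\ell\mathbb E\Delta_\ell^2$.

For nonnegative vectors, write $\mathsf h^2(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$. Then $\mathsf h$ is a metric, and $\mathsf h^2(Jx,Jy)\le\|J\|\,\mathsf h^2(x,y)$ for every nonnegative matrix $J$. Adding the same nonnegative vector to $x$ and $y$ does not increase $\mathsf h$. For probability vectors, $\|x-y\|_1\le2\mathsf h(x,y)$ and $\mathsf h^2(x,y)\le\min\{2,\mathrm{KL}(x\|y)\}$.

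**Samples Fit the Past.** Define $h_t(\theta)=\mathsf h^2(\rho_t^\theta,\rho_t^*)$ and $\bar h_t(\theta)=\sum_o\rho_t^*(o)\,h_{t+1}(\theta)[o]$. Call epoch $\ell$ *good* if
$$\sum_{t<t_\ell}\big(h_t(\theta_\ell)+\bar h_t(\theta_\ell)\big)\le14\beta.$$

**Lemma 1.** *Each epoch is good with probability at least $1-4/M$. Also, $\sum_{\ell\le M}\mathbb E\,h_{t_\ell}(\theta_\ell)\le4\beta$.*

**Bounding the Local Errors.** Prediction errors depend on the whole history, so a good fit to the past does not directly control the future. We pass to errors that are linear in the true filter. For a model $\theta$ with left inverse $N$, define vectors indexed by pairs of observations:
$$G_t^*(o,\cdot)=\rho_t^*(o)\,\rho^*_{t+1}[o],\qquad G_t^\theta(o,\cdot)=ZP_{a_t(o)}D_oN\rho_t^*.$$
The first is the true law of $(o_t,o_{t+1})$. The second is the prediction of $\theta$ when it is told the true law of $o_t$. Its entries are at least $-\eta/\alpha$, so we may define
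$$e_t(\theta)=\mathsf h\big(G_t^\theta+\tfrac\eta\alpha\mathbf 1,\ G_t^*+\tfrac\eta\alpha\mathbf 1\big).$$

**Lemma 2.** *There is a nondecreasing process $\Phi_t$, with $\Phi_{t+1}$ determined by $\mathcal G_t$ and $\Phi_{t_{M+1}}-\Phi_1\le2SAO^2\iota$, such that the following holds. If $t$ lies in a good epoch $\ell$ and $\Phi_t\le\Phi_{t_\ell}+\log2$, then*
$$e_t(\theta_\ell)^2\le C\alpha^{-1}(1+\omega)\,\beta\,(\Phi_{t+1}-\Phi_t).$$

**From Local Errors to Trajectories.** Adding local errors by the triangle inequality would lose a factor of $H$. The next lemma replaces this factor by $1+\omega H$.

**Lemma 3.** *Given $\mathcal G_{t_\ell}$, let $t'\in(t_\ell,t_{\ell+1}]$ be such that $\{t'=t\}$ is determined by the observations before time $t$. Let $\Delta'$ be the total variation distance between the laws of $(o_{t_\ell},\dots,o_{t'-1})$ under $\theta_\ell$ and $\theta_*$. Then*
$$\Delta'^2\le C\alpha^{-2}h_{t_\ell}(\theta_\ell)+C\alpha^{-4}(1+\omega H)\,\mathbb E_{t_\ell}\sum_{t=t_\ell}^{t'-1}e_t(\theta_\ell)^2.$$

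The proof follows the probability of an event given the hidden state. Under the sampled model this is a bounded martingale, so its expected quadratic variation does not grow with $H$. We construct an observable process that tracks it, with a total squared error controlled by that variation and the false alarms. A self-bounding argument then gives the corresponding estimate under the true model.

Combining the three lemmas gives the estimate behind Theorem 1.

**Lemma 4.** $\displaystyle\sum_{\ell\le M}\mathbb E\Delta_\ell^2\le C\alpha^{-5}d\,SAO^2(1+\eta O^4H)\,\iota^2.$

## Conclusions

Horizon-free learning survives a fixed noisy sensor exactly when each hidden value can sometimes be identified with certainty. Every other full-rank sensor incurs the same horizon exponent, and one posterior sampling algorithm attains the optimal exponent in both cases.

We have not optimized the factors in $S$, $A$, $O$ and $1/\alpha$, and specialized bounds are better under full observation. If a binary sensor's error rate may shrink with the horizon, rate $1/T_\star$ is harmless and rate $T_\star^{-o(1)}$ incurs the full penalty (Remark 2). The sharp behavior between these rates remains open.

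## A Proofs

### A.1 Proof of Lemma 1

Put $n=MH$ and fix $\ell\le M+1$. Let $L_\theta=\prod_{t<t_\ell}\rho_t^\theta(o_t)$ and $\bar L=\int L_\theta\,d\mu_1$. Let $Q$ be the average of $L_\theta$ when $q_1$ and all columns of $P_a$ and $Z$ are independent and uniform on their simplices.

Consider a string of $n'\le n$ letters from an alphabet of size $k$, with $\mathsf m$ distinct rearrangements. Its probability is at most $1/\mathsf m$ under any i.i.d. law. Under the uniform mixture of such laws, its probability is $\mathsf m^{-1}\binom{n'+k-1}{k-1}^{-1}\ge\mathsf m^{-1}(n+1)^{-k}$. Applying this to each column along a hidden path, and summing over paths, gives
$$L_\theta\le(n+1)^dQ\quad\text{for all }\theta.\tag{2}$$
Also $\mathbb E[Q/\bar L]\le1$, because $Q/\bar L$ is a likelihood ratio between two environments for the same agent.

Now let $\ell\le M$. The event $E_1=\{Q\le M\bar L\}$ fails with probability at most $1/M$. So does $E_2=\{L_{\theta_\ell}\ge\bar L/M\}$, since the posterior has density $L_\theta/\bar L$. On $E_1\cap E_2$ we have $L_*/L_{\theta_\ell}\le e^\beta$.

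For fixed $\theta$, set
$$Y_1(\theta)=\sqrt{L_\theta/L_*}\,\exp\Big(\sum_{t<t_\ell}\frac{h_t(\theta)}2\Big),\qquad Y_2(\theta)=\exp\Big(\sum_{t<t_\ell}\Big[\frac{\bar h_t(\theta)}4-\frac{h_{t+1}(\theta)}2\Big]\Big).$$
Both are stopped supermartingales with mean at most one. For $Y_1$, use $\mathbb E_t\sqrt{\rho_t^\theta(o_t)/\rho_t^*(o_t)}=1-h_t/2$. For $Y_2$, use $e^{-y/2}\le1-y/4$ on $[0,2]$.

Given the history, $\theta_\ell$ is independent of $\theta_*$, and on $E_1$ its density is at most $M(n+1)^d$. Hence, for $i=1,2$,
$$\mathbb P\big(E_1,\ Y_i(\theta_\ell)>e^\beta\big)\le M(n+1)^de^{-\beta}=1/M.$$
Outside these four exceptional events, $\sum_{t<t_\ell}h_t(\theta_\ell)\le3\beta$ and $\sum_{t<t_\ell}\bar h_t(\theta_\ell)\le4\beta+2(3\beta+2)$. Since $\beta\ge4$, the epoch is good.

For the second claim, let $\bar\rho_t=\int\rho_t^\theta\,d\mu_t$. The map $\theta\mapsto\rho^\theta_{t_\ell}$ is fixed before $\theta_\ell$ is drawn, and $\theta_\ell$ and $\theta_*$ have the same conditional law. The triangle inequality therefore gives
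$$\mathbb E\,h_{t_\ell}(\theta_\ell)\le4\,\mathbb E\,\mathrm{KL}(\rho^*_{t_\ell}\|\bar\rho_{t_\ell}).$$
By the chain rule, the expected divergences over all $t<t_{M+1}$ sum to $\mathbb E\log(L_*/\bar L)$, evaluated at $\ell=M+1$. By (2) and Jensen's inequality, this is at most $\beta$. ∎

### A.2 Proof of Lemma 2

**Past local errors.** Let $J$ be the column-stochastic matrix with $(Jq)(o,\cdot)=ZP_{a_t(o)}D_oq$. The matrix $JN+\frac\eta\alpha\mathbf 1\mathbf 1^\top$ is nonnegative and has norm at most $(1+\omega)/\alpha$. It maps $\rho_t^*$ to $G_t^\theta+\frac\eta\alpha\mathbf 1$, and $\rho_t^\theta$ to $Jq_t^\theta+\frac\eta\alpha\mathbf 1$.

By (1), $(Jq_t^\theta)(o,\cdot)=\rho_t^\theta(o)\rho^\theta_{t+1}[o]$. Passing through the vector $\rho_t^*(o)\rho^\theta_{t+1}[o]$ gives $\mathsf h(Jq_t^\theta,G_t^*)\le\sqrt{h_t}+\sqrt{\bar h_t}$. Therefore $e_t^2\le6(1+\omega)(h_t+\bar h_t)/\alpha$. In a good epoch,
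$$\sum_{\tau<t_\ell}e_\tau(\theta_\ell)^2\le\kappa^2:=84(1+\omega)\beta/\alpha.\tag{3}$$

**The potential.** Write $q_t=q_t^*$. Call an index $i=(o,a,o')$ *active* at time $t$ if $a_t(o)=a$. Let $p_i$ be row $o'$ of $Z_*P_a^*D_o^*$, and let $f_i$ be row $o'$ of $ZP_aD_oNZ_*$ for the model $\theta_\ell$, each with $\eta/\alpha$ added to every entry. Both vectors are nonnegative, $\alpha\|f_i-p_i\|_2^2\le4S/\alpha\le\kappa^2$, and
$$e_t(\theta_\ell)^2=\sum_{i\text{ active}}\big(\sqrt{f_i\cdot q_t}-\sqrt{p_i\cdot q_t}\big)^2.$$

Start from $\Lambda_{1,i}=\alpha I$. When $i$ is active, set
$$w_{t,i}=\|q_t\|_{\Lambda_{t,i}^{-1}},\qquad\sigma_{t,i}^2=p_i\cdot q_t+\kappa w_{t,i},\qquad\Lambda_{t+1,i}=\Lambda_{t,i}+q_tq_t^\top/\sigma_{t,i}^2.$$
Otherwise leave the matrix unchanged. These definitions do not involve $f_i$. Put $\Phi_t=\sum_i\log\det\Lambda_{t,i}$.

An update multiplies the determinant by $1+\zeta_{t,i}$, where $\zeta_{t,i}=w_{t,i}^2/\sigma_{t,i}^2\le w_{t,i}/\kappa\le1$. Hence
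$$\sum_{i\text{ active}}\zeta_{t,i}\le2(\Phi_{t+1}-\Phi_t).\tag{4}$$
If $\lambda$ is the largest eigenvalue before an update, the added matrix has spectral norm at most $\|q_t\|_2^2/w_{t,i}\le\sqrt\lambda$. By induction, $\Lambda_{t,i}\preceq t^2I$. There are $AO^2$ indices, so $\Phi$ increases by at most $2SAO^2\iota$ in total.

**Current local errors.** Fix $i$ and drop it from the notation. Let $u=f-p$ and $r=\|u\|_{\Lambda_{t_\ell}}$. At active times $\tau<t_\ell$ we have $|u\cdot q_\tau|\le rw_\tau$, so
$$\big(\sqrt{f\cdot q_\tau}+\sqrt{p\cdot q_\tau}\big)^2\le4\,p\cdot q_\tau+2rw_\tau\le\sigma_\tau^2\max\{4,2r/\kappa\}.$$
Together with (3), this gives
$$r^2=\alpha\|u\|_2^2+\sum_\tau\frac{(u\cdot q_\tau)^2}{\sigma_\tau^2}\le\kappa^2+\max\{4\kappa^2,2r\kappa\}.$$
Thus $r\le(1+\sqrt2)\kappa$.

If $\Phi_t\le\Phi_{t_\ell}+\log2$, then $\Lambda_t\preceq2\Lambda_{t_\ell}$, and so $|u\cdot q_t|\le4\kappa w_t$. Consequently
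$$\big(\sqrt{f\cdot q_t}-\sqrt{p\cdot q_t}\big)^2\le\frac{2(u\cdot q_t)^2}{p\cdot q_t+|u\cdot q_t|}\le\frac{32\kappa^2w_t^2}{p\cdot q_t+4\kappa w_t}\le32\kappa^2\zeta_t,$$
with $0/0=0$. Sum over the active indices and use (4). ∎

### A.3 Proof of Lemma 3

Condition on $\mathcal G_{t_\ell}$. Sums over $t$ run over $t_\ell\le t<t'$. Write $\theta=\theta_\ell$, $y_t=N\rho_t^*$ and $\mathcal E=\mathbb E\sum_te_t(\theta)^2$.

Fix a set $F$ of stopped observation strings. Given the string before time $t$, let $v_t(s)$ be the probability of ending in $F$ if the system continues under $\theta$ from $s_t=s$. For a vector $f_{t+1}$ that depends on $o_t$, define
$$\mathcal Pf_{t+1}=\sum_oD_oP_{a_t(o)}^\top f_{t+1}[o].$$
This is its one-step mean under $\theta$, as a function of $s_t$. We have $\mathcal Pv_{t+1}=v_t$, and $v_{t'}$ is constant and equal to the indicator $1_F$.

**Step 1: an observable process that tracks $v_t$.** Put $z_{t_\ell}=0$ and
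$$\tilde z[o]=z_t+\alpha\sum_sN^+(s,o)\big(v_t(s)-z_t\big).$$
Set $z_{t+1}=\tilde z[o_t]$ if $t+1<t'$, and $z_{t'}=1_F$. Since $\tilde z[o]$ is a convex combination of $z_t$ and the values $v_t(s)$, all $z_t$ lie in $[0,1]$. Define
$$\psi_t(s)=(v_t(s)-z_t)^2,\qquad\Sigma_t=(|N|\rho_t^*)\cdot\psi_t,\qquad X=\mathbb E\sum_t\Sigma_t.$$
Note that $\psi_{t'}=0$. Convexity, with the last step counted separately, gives
$$\mathbb E\sum_t(z_{t+1}-z_t)^2\le\alpha X+1.\tag{5}$$
Convexity also gives, for each $s$,
$$(v_t(s)-\tilde z[o])^2\le\big(1-\alpha N^+(s,o)\big)\psi_t(s)+\alpha\sum_{s'\ne s}N^+(s',o).$$
Since $N^+Z=I+N^-Z$, the average of the right side over $o\sim Z(\cdot|s)$ is at most $(1-\alpha)\psi_t(s)+\eta$.

Next, $\psi_{t+1}[o]\le(v_{t+1}[o]-\tilde z[o])^2$. Split this difference at $v_t(s)$ and use $(a+b)^2\le(1+\alpha/2)a^2+(3/\alpha)b^2$. We obtain, entrywise,
$$\mathcal P\psi_{t+1}\le(1-\alpha/2)\psi_t+2\eta+\frac3\alpha\big(\mathcal P(v_{t+1}^2)-v_t^2\big).\tag{6}$$

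**Step 2: transfer to the true model.** Let $\varphi:[0,1]^2\to[-1,1]$ satisfy
$$|\varphi(v,z)-\varphi(z,z)|\le|v-z|,\qquad|\varphi(z',z')-\varphi(z,z)|\le|z'-z|.$$
Write $\varphi_t(s)=\varphi(v_t(s),z_t)$ and $\varphi_t^0=\varphi(z_t,z_t)$. Set
$$U_t=\varphi_t^0+y_t\cdot(\varphi_t-\varphi_t^0\mathbf 1),$$
$$\xi_t(o,o')=\varphi^0_{t+1}[o]-\varphi_t^0+\sum_sN(s,o')\big(\varphi_{t+1}[o](s)-\varphi^0_{t+1}[o]\big).$$
Both are bounded in absolute value by $2/\alpha$. Direct substitution, using $NZ=I$ in the second identity, shows that
$$G_t^*\cdot\xi_t=\mathbb E_tU_{t+1}-\varphi_t^0,\qquad G_t^\theta\cdot\xi_t=y_t\cdot(\mathcal P\varphi_{t+1}-\varphi_t^0\mathbf 1).$$
Therefore
$$\mathbb E_tU_{t+1}-U_t=y_t\cdot(\mathcal P\varphi_{t+1}-\varphi_t)+(G_t^*-G_t^\theta)\cdot\xi_t.\tag{7}$$

By Cauchy–Schwarz,
$$G_t^*\cdot\xi_t^2\le2\,\mathbb E_t(z_{t+1}-z_t)^2+2\alpha^{-1}\mathbb E_t\Sigma_{t+1}.$$
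With (5), this yields
$$\mathbb E\sum_t\big(G_t^*+\tfrac\eta\alpha\mathbf 1\big)\cdot\xi_t^2\le4Y,\qquad Y:=1+X/\alpha+\omega H/\alpha^3.$$
For $a,b\ge0$ we have $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|$. Apply this to the entries of the two vectors that define $e_t$, and use Cauchy–Schwarz again:
$$\mathbb E\sum_t\big|(G_t^*-G_t^\theta)\cdot\xi_t\big|\le\delta:=2\mathcal E/\alpha+4\sqrt{\mathcal EY}.\tag{8}$$

**Step 3: bounding $Y$.** Take $\varphi(v,z)=\big(\alpha(v-z)^2-3v^2\big)/7$, which meets the conditions of Step 2. The vector $f=\mathcal P\varphi_{t+1}-\varphi_t$ satisfies $|f|\le1$, and (6) gives $f\le-\alpha^2\psi_t/14+\eta$. Since $y_t=|N|\rho_t^*-2N^-\rho_t^*$,
$$y_t\cdot f\le-\alpha^2\Sigma_t/14+3\eta/\alpha.$$
Summing (7) up to the bounded time $t'$ gives $\alpha^2X/14\le4/\alpha+3\eta H/\alpha+\delta$. Thus
$$Y\le C\alpha^{-4}(1+\omega H+\mathcal E)+C\alpha^{-3}\sqrt{\mathcal EY}.$$
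As $Y$ is finite, it follows that $Y\le C\alpha^{-4}(1+\omega H)+C\alpha^{-6}\mathcal E$. Hence
$$\delta\le C\alpha^{-2}\sqrt{(1+\omega H)\mathcal E}+C\alpha^{-3}\mathcal E.\tag{9}$$

**Step 4: the probability of $F$.** Take $\varphi(v,z)=v$. The first term on the right of (7) vanishes, $U_{t'}=1_F$, and $U_{t_\ell}=v_{t_\ell}\cdot N\rho^*_{t_\ell}$. By (8), the true probability of $F$ is within $\delta$ of $U_{t_\ell}$.

The probability of $F$ under $\theta$ is $v_{t_\ell}\cdot N\rho^\theta_{t_\ell}$, which is within $2\sqrt{h_{t_\ell}(\theta)}/\alpha$ of $U_{t_\ell}$. The bound (9) does not depend on $F$. Maximizing over $F$, and using $\Delta'\le1$ and $\min\{1,x\}\le\sqrt x$ for the last term of (9), proves the lemma. ∎

### A.4 Proof of Lemma 4

In epoch $\ell$, let $t'$ be the first time $t>t_\ell$ with $t=t_{\ell+1}$ or $\Phi_t>\Phi_{t_\ell}+\log2$. Total variation is the sum of $(\mathbb P_*-\mathbb P_{\theta_\ell})^+$ over strings. Separating the strings with $t'<t_{\ell+1}$ gives
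$$\Delta_\ell\le\Delta'+\mathbb P(t'<t_{\ell+1}\mid\mathcal G_{t_\ell}).$$
This probability, and hence also its square, is at most $\mathbb E_{t_\ell}[\Phi_{t_{\ell+1}}-\Phi_{t_\ell}]/\log2$. In a good epoch, Lemmas 2 and 3 therefore give
$$\Delta_\ell^2\le C\alpha^{-2}h_{t_\ell}(\theta_\ell)+C\alpha^{-5}(1+\omega)(1+\omega H)\,\beta\,\mathbb E_{t_\ell}[\Phi_{t_{\ell+1}}-\Phi_{t_\ell}].$$
The other epochs contribute at most $4$ in total expectation. Sum over $\ell$, using Lemma 1 and the bound on the increase of $\Phi$. Finally, $\beta\le Cd\iota$ and $(1+\omega)(1+\omega H)\le1+3\eta O^4H$. ∎

### A.5 Proof of Theorem 1

Let the algorithm run forever. Block $j\ge1$ consists of the epochs $2^{j-1}\le\ell<2^j$, whose budget is $6j$. One step adds at most $2$ to $\mathrm{spent}$. An epoch in block $j$ therefore costs at most $8jB_\star$ and lasts at most $8jT_\star$ steps.

Condition on the agent's history at the start of block $j$. Apply Lemma 4 with the current posterior as the prior and the current filter as each model's initial distribution. By Cauchy–Schwarz, the conditional expectation of $\sum\Delta_\ell$ over the block is at most
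$$u_j:=\sqrt{Gj^32^j},\qquad G:=C\,\Gamma\log^2(2T_\star/\alpha)\ge1.$$

**Failures.** An epoch *fails* if it ends without reaching the goal. Almost surely, the history at time $t_\ell$ is possible under $\theta_\ell$. In that model, from any possible history, the expected further increase of $\mathrm{spent}$ until the end of the episode is at most $2$. So the increase reaches $4$ with probability at most $1/2$.

Divide the epoch into stages, each ending once it has added at least $4$ to $\mathrm{spent}$. A stage adds less than $6$, so failure requires $j$ completed stages. Its probability is thus at most $2^{-j}$ under $\theta_\ell$, and at most $2^{-j}+\Delta_\ell$ under $\theta_*$. Given the earlier blocks, block $j$ has at most $2u_j$ expected failures.

**Termination.** Let $\ell_K$ be the epoch in which episode $K$ ends. Let $j_0$ be the least positive integer such that $2^j\ge1024(K+Gj^3)$ for all $j\ge j_0$. Then $2^{j_0}=\tilde{\mathcal O}(K+G)$.

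For $j\ge j_0$, a block with fewer than $K$ successes has at least $2^{j-2}$ failures. By Markov's inequality, this has conditional probability at most $8u_j/2^j\le1/4$. Hence
$$\mathbb P(\ell_K\ge2^{j-1})\le4^{-(j-j_0)}\qquad(j\ge j_0).\tag{10}$$
In particular, $\mathbb ET_K\le\bar T$ for a finite $\bar T$ that does not depend on the prior.

**Regret.** Let $V_\ell$ be the expected remaining cost of the episode at time $t_\ell$, under $\theta_\ell$ and $\pi_{\theta_\ell}$. Given $\mathcal G_{t_\ell}$, the expected cost of epoch $\ell$ is at most $V_\ell+8jB_\star\Delta_\ell$.

Whether $\ell\le\ell_K$, and whether epoch $\ell$ opens an episode, are both known before $\theta_\ell$ is drawn. For an opening epoch, $V_\ell=V(\theta_\ell)$, which has the same conditional mean as $V(\theta_*)$. These terms contribute $K\,\mathbb EV(\theta_*)$. Every other epoch follows a failure and has $V_\ell\le B_\star$. Using (10),
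$$R_K\le B_\star\sum_{j\ge1}\mathbb P(\ell_K\ge2^{j-1})\,(8j+2)\,u_j\le CB_\star j_0u_{j_0}=\tilde{\mathcal O}\big(B_\star\sqrt{\Gamma K}+B_\star\Gamma\big).$$

**The worst-case statement.** Call this bound $\bar R$. For $n\ge1$, define the loss of an algorithm on $\theta$ as
$$\mathbb E_\theta\sum_{t\le\min\{n,T_K\}}\big(c(o_t,a_t)+\bar R/\bar T\big)-KV(\theta).$$
For every finitely supported prior on the class, some algorithm has average loss at most $2\bar R$. There are finitely many deterministic $n$-step algorithms. By the minimax theorem, one mixture of them has loss at most $2\bar R$ on every model in the class.

Represent randomized algorithms by their action probabilities after each history. They form a compact product of simplices. Those with the guarantee above form a nonempty closed set, which decreases with $n$. So some algorithm has the guarantee for all $n$. By monotone convergence, it terminates almost surely and has regret at most $2\bar R$ on every model. ∎

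### A.6 Proof of Theorem 2

Let $x_1$ be a hidden value without an anchor, and let $\nu_0$ be uniform on the other values. Put $W_1=W(\cdot|x_1)$ and $W_0=W\nu_0$. Then $W_1\le\Lambda W_0$ for some finite $\Lambda\ge1$.

Let $b=\lceil\log T\rceil$, and let $m$ be the largest integer with $(m+2)b^m\le T/4$. Set
$$k=m+2,\qquad\tau_j=kb^j,\qquad\xi=8b^2\Lambda^{2m}.$$
Then $T/(8b)\le\tau_m\le T/4$. Since $m\le\log T/\log b$, each of $b$, $k$ and $\xi$ is $T^{o(1)}$.

**The models.** The prior draws a secret word $w$ uniformly from $\{1,\dots,b\}^m$. Parameters $\epsilon\le1/2$ and $p\in\{0,2/T\}$ are chosen below. An episode consists of *attempts*, each starting with one step at an entrance state.

1. The attempt is *live* with probability $\epsilon$ and *dead* otherwise. The agent enters a corridor of $m$ cells.
2. In cell $j$, the visible state is $j$ together with a symbol. In a live attempt, the symbol is $w_j$ and the hidden value is $x_1$. In a dead attempt, the symbol is uniform and the hidden value is drawn from $\nu_0$, independently in each cell.
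3. In each cell the agent either continues or quits. Let $J\in\{0,\dots,m\}$ be the number of times it continues before leaving the corridor.
4. The attempt is won with probability $1$ if it is live and $J=m$, and with probability $p\tau_J$ otherwise.
5. The agent enters a visible waiting state that records $J$ and the outcome. It stays there for a geometric time with mean $\tau_J-1-\min\{J+1,m\}\ge1$. It then moves to the goal after a win and to the entrance after a loss.

Outside the corridor the hidden value is constant. Inside, it records whether the attempt is live. So this is a $W$-model with $\mathcal O(mb)=\mathcal O(\log^2T)$ states. Given $J$ and the outcome, an attempt has expected duration $\tau_J$. Expected times may therefore be computed by adding the values $\tau_J$.

Waiting times grow by a factor $b$ per cell, so the agent can afford to continue on only about one symbol in $b$. In this way two actions act like a choice among $b$ alternatives, while the sensor reveals only a bounded likelihood ratio per cell.

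**Optimal values.** Condition on the algorithm's random seed, and extend the algorithm arbitrarily beyond $K$ episodes. Given the past, it follows one of finitely many quitting rules in the corridor. Let $\phi(w)$ be the probability that this rule reaches $J=m$ in a live attempt. The probability of winning is
$$p\,\mathbb E_w\tau_J+\epsilon'\phi(w),\qquad\epsilon':=\epsilon(1-p\tau_m)\in[\epsilon/2,\epsilon].\tag{11}$$
Let $\lambda$ be the maximum of $\epsilon'\phi(w)/\mathbb E_w\tau_J$ over all rules. By symmetry it does not depend on $w$.

Summing (11) over an episode shows that every policy needs at least $1/(p+\lambda)$ expected steps to reach the goal. Repeating a maximizing rule attains this value. The rule that continues exactly while the symbols agree with $w$ has $\phi(w)=1$, and in a dead attempt it has $J\ge j$ with probability $b^{-j}$. Hence
$$\frac{\epsilon'}{k(k-1)+\epsilon\tau_m}\le\lambda\le\epsilon.\tag{12}$$
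Both parameter choices below have $1/(p+\lambda)\le T/2$. From any history, the expected remaining time is then at most $\tau_m+T/2+1\le T$. This verifies Assumption 1.

**Information.** Let $\mathbb P_0$ be the model with $\epsilon=0$, and let $\operatorname{avg}$ denote the average over $w$. Averaged over $w$, a live attempt has uniform symbols and readings from $W_1$. So every fixed rule satisfies
$$\operatorname{avg}\phi(w)\le\Lambda^m\,\mathbb P_0(J=m)\le(\xi/T)\,\mathbb E_0\tau_J.\tag{13}$$

On the support of $\mathbb P_0$, the likelihood ratio of one attempt is $1+\epsilon(X_w-1)$. With $v_j$ and $r_j$ denoting the symbols and readings,
$$X_w=F\prod_{j\le\min\{J+1,m\}}b\,\mathbf 1\{v_j=w_j\}\frac{W_1(r_j)}{W_0(r_j)}.$$
Here $F=1$ if $J<m$. If $J=m$, then $F=\mathbf 1\{\text{win}\}/(p\tau_m)$, read as $0$ when $p=0$.

Given the observations in the corridor, $F^2$ has mean at most $4b$ under $\mathbb P_0$. Also $\operatorname{avg}X_w^2\le b^{J+1}\Lambda^{2m}F^2$. Therefore
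$$1+\operatorname{avg}\mathbb E_0X_w^2\le\xi\,\mathbb E_0\tau_J.$$
Moreover, $1-\mathbb E_0X_w$ equals $0$ if $p>0$ and equals $\phi(w)$ if $p=0$. Now use (13) and $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$. For one attempt,
$$\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le\xi\big(\epsilon^2+\mathbf 1\{p=0\}\,\epsilon/T\big)\,\mathbb E_0\tau_J.$$

For $t_0\ge T/4$, let $\sigma$ be the first attempt at which $\sum_{i\le\sigma}\tau_{J_i}\ge t_0$. This sum, and hence also $\sigma$, is at most $2t_0$. Let $\mathrm{TV}$ be the total variation distance between $\mathbb P_0$ and $\mathbb P_w$ on the first $\sigma$ attempts, averaged over $w$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\mathrm{TV}\le\sqrt{\xi t_0\big(\epsilon^2+\mathbf 1\{p=0\}\,\epsilon/T\big)}.\tag{14}$$

**The case $K<T$.** Choose $p=0$, $\epsilon=4k^2/T$ and $t_0=1/(8\xi\epsilon^2)=T^{2-o(1)}$. By (12), $1/\lambda\le k^2/\epsilon+\tau_m\le T/2$. By (14), $\mathrm{TV}\le1/2$.

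There are no wins under $\mathbb P_0$. So with average probability at least $1/2$, the first $\sigma$ attempts are all lost. The first episode therefore has expected length at least $t_0/2$. Later episodes have nonnegative expected regret, and
$$R_K\ge(B/T)(t_0/2-T)=BT^{1-o(1)}.$$
This suffices because $\sqrt{KT}\le T$.

**The case $K\ge T$.** Choose $p=2/T$, $t_0=KT/16$ and $\epsilon=1/(16k^2\sqrt{\xi t_0})\le1/T$. By (12) and (14),
$$\lambda\ge\epsilon'/k^2,\qquad T/4\le1/(p+\lambda)\le T/2,\qquad\mathrm{TV}\le1/(16k^2).$$
Let $\nu$ be the attempt of the $K$th win. We may assume that the expected total time is finite. By (11), its excess over the optimum $K/(p+\lambda)$ is
$$\frac1{p+\lambda}\,\mathbb E_w\sum_{i\le\nu}\big(\lambda\tau_{J_i}-\epsilon'\phi_i(w)\big).$$
Each summand has nonnegative conditional mean, so we may stop the sum at $\min\{\nu,\sigma\}$. The excess is therefore at least
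$$\frac{\epsilon'}{p+\lambda}\Big(\frac{t_0}{k^2}\,\mathbb P_w(\nu\ge\sigma)-\mathbb E_w\sum_{i\le\sigma}\phi_i(w)\Big).$$

Under $\mathbb P_0$, the first $\sigma$ attempts contain at most $2pt_0=K/4$ wins in expectation. Thus $\operatorname{avg}\mathbb P_w(\nu\ge\sigma)\ge3/4-\mathrm{TV}\ge1/2$. By (13) and $\sigma\le2t_0$, for large $T$,
$$\operatorname{avg}\mathbb E_w\sum_{i\le\sigma}\phi_i(w)\le2t_0\big(\xi/T+\mathrm{TV}\big)\le\frac{t_0}{4k^2}.$$
Multiplying the excess time by the cost per step gives
$$R_K\ge\frac BT\cdot\frac T4\cdot\frac\epsilon2\cdot\frac{t_0}{4k^2}=\frac{B\sqrt{KT}}{2048\,k^4\sqrt\xi}.$$
This suffices because $\sqrt{KT}\ge T$. ∎

**Remark 2.** The proof also allows the sensor to improve with $T$, provided $\Lambda=T^{o(1)}$ and $\mathcal X$ is fixed. Take $b=\lceil\exp\sqrt{\log T\,\log(2\Lambda)}\rceil$. Then $\Lambda^m\le b=T^{o(1)}$, and the same bound holds with $T^{o(1)}$ states.

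### A.7 Proof of Theorem 3

The observation matrix of a $W$-model is block diagonal, with copies of $W$ and a single $1$ for the goal. If $W$ has full column rank, Assumption 2 holds with $\alpha$ depending only on $W$, and $O$ is at most a constant times $S$. If $W$ is anchored, we may take $\eta=0$. Theorem 1 gives the upper bounds $0$ and $1$, for both notions of regret. Theorem 2 gives $\gamma(W)\ge1$ for every sensor that is not anchored.

Suppose finally that $W$ has a nonzero kernel vector. Its entries sum to zero. Its normalized positive and negative parts are therefore distributions $\nu_1$ and $\nu_0$ with disjoint supports and $W\nu_1=W\nu_0$.

Build a combination lock with visible cells $1,\dots,m$, unit costs and a uniform secret $w\in\{0,1\}^m$. An attempt starts in cell $1$ with hidden value drawn from $\nu_1$. The step in cell $j$ is *correct* if the hidden value lies in the support of $\nu_1$ and the action is $w_j$. For $j<m$, the agent moves to cell $j+1$, with hidden value drawn from $\nu_1$ after a correct step and from $\nu_0$ otherwise. From cell $m$, a correct step leads to the goal, and any other step starts a new attempt.

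The readings carry no information about $w$, so each attempt tests a single word. Every algorithm needs at least $2^{m-1}$ attempts in expectation. Hence $R_1\ge m(2^{m-1}-1)$, while $S=\mathcal O(m)$ and Assumption 1 holds with $B_\star=T_\star=2m+1$. Thus $\gamma(W)=\infty$.

All the lower bounds use two actions, and a lower bound on Bayesian regret is also one on worst-case regret. ∎
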